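# On stochastic stabilization under large noise via non-smooth control Lyapunov functions and randomized policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-smooth control Lyapunov function yields a stabilizing sample-and-hold policy through its inf-convolution. Osinenko, Yaremenko and Malaniya showed that this policy withstands random noise of almost surely small amplitude. This work treats noise of arbitrary amplitude which, apart from a small component, has a running integral of size $\varepsilon$. Measurement errors of size $\varepsilon$ are also allowed. At sampling time $\delta$, deterministic memoryless policies in general tolerate only $\varepsilon=O(\delta)$. We construct a randomized memoryless policy for locally Lipschitz systems with a locally Lipschitz control Lyapunov function, assuming that the noise is independent of the controller's random draws. Under bounded noise it tolerates $\varepsilon$ of order $1/\log(1/\delta)$, with probability at least $1-\delta$ up to time $1/\delta$. If the system is also dissipative at infinity, the same tolerance gives practical stability in mean on the infinite horizon, under second-moment bounds only. For such systems with bounded system noise, the time-averaged mean admits a tolerance independent of $\delta$. A planar example shows that no memoryless policy improves on the order $\delta$ for almost sure stability, or on the order $1/\log(1/\delta)$ for stability in mean.

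## I. Introduction

Many controllable systems have no smooth control Lyapunov function. Clarke, Ledyaev, Sontag and Subbotin [2] stabilized such systems by a discontinuous feedback, computed from the inf-convolution of a non-smooth control Lyapunov function and applied in sample-and-hold mode. Inexact optimization was included in [3], [4]. Osinenko, Yaremenko and Malaniya [1, Theorem 1] extended the method to random noise and proved practical stability, both almost surely and in mean. Both conclusions require a small almost sure bound on the noise. For Itô systems, Cesaroni [5] derived open-loop stabilizability from non-smooth Lyapunov functions. Sun et al. [6] obtained sampled stabilization with high probability for locally Lipschitz feedbacks.

An amplitude bound ignores cancellation. One expects a large centred noise with a short correlation time to be harmless, because its integral is small. A discontinuous feedback, however, can switch in step with such a noise and turn it into a drift (see Section V).

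The same difficulty is well known for measurement errors. Sontag [7] and Clarke, Ledyaev, Rifford and Stern [8] obtained robustness to errors proportional to the sampling time. Ledyaev and Sontag [9] showed that robustness of a deterministic feedback under arbitrarily fast sampling requires a smooth control Lyapunov function. The known remedies are to sample slowly [7] or to give the controller memory, such as hysteresis [10]. As in [1], we keep the controller memoryless and allow every small sampling time.

Our remedy is randomization. Dither is a classical way to smooth discontinuities [11], and injected Wiener processes have been used to bypass topological obstructions [12], [13]. Our proof borrows two further ideas. One is Rantzer's use of densities in place of Lyapunov decay [14]. The other is Crooks' comparison of forward and backward path probabilities [15].

**Contribution.** We replace the policy of [1] by a softmax version of it, and measure the noise by the size $\varepsilon$ of its running integral and of the measurement errors. The system and the control Lyapunov function are locally Lipschitz, and the noise is independent of the controller's random draws. Theorem 1 gives the following tolerances.

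| Guarantee | Order of $\varepsilon$ | Further conditions |
|---|---|---|
| Almost sure | $\delta$ | bounded noise |
| Probability $1-\delta$, up to time $1/\delta$ | $1/\log(1/\delta)$ | bounded noise |
| Mean, as $t\to\infty$ | $1/\log(1/\delta)$ | second moments, dissipativity at infinity |
| Time-averaged mean | $1$ | bounded system noise, dissipativity at infinity |

The first row uses the policy of [1] and follows the method of [7], [8]. The other three rows use the randomized policy and are the main new result. Theorem 2 shows that the orders in the first and third rows are optimal among memoryless policies. It also shows that deterministic memoryless policies cannot in general exceed the order $\delta$ in any row.

**Table of notation**

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or operator norm of a matrix |
| $\lVert Y\rVert_p$ | $L^p(\mathbb P)$ norm of $\lvert Y\rvert$ |
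| $\mathcal B_R$ | closed ball of radius $R$ about the origin |
| $\mathcal K_\infty$ | increasing homeomorphisms of $[0,\infty)$ |
| $\mathcal D_vL(x)$ | $\liminf_{s\downarrow0}(L(x+sv)-L(x))/s$ |
| $\overline{\mathrm{co}}$ | closed convex hull |
| $\breve h$ | lower convex envelope of $h$ |
| $t_k$, $x_k$ | $k\delta$ and $X_{k\delta}$ |

**Structure of the paper.** Section II defines the noise classes and the policy. Section III states the main theorem, Section IV gives the lower bounds, and Section V works out an example. The lemmas and the proofs of the theorems are in the appendix.

## II. Preliminaries

We study the system

$$
\begin{aligned}
&\mathrm dX_t=f(X_t,U_t)\,\mathrm dt+\sigma(X_t,U_t)Z_t\,\mathrm dt,\qquad X_0=x_0\in\mathbb R^n,\\
&U_t=u_k:=\Pi(x_k+e_k,\varrho_k)\in\mathbb U,\qquad t\in[t_k,t_{k+1}).
\end{aligned}\tag{1}
$$

Here $\mathbb U\subset\mathbb R^m$, the maps $f,\sigma,\Pi$ are Borel, $Z$ is a measurable process, and $e_k$ are measurement errors. The controller's draws $\varrho_k$ are independent and uniform on $[0,1]$. We call $\Pi$ a *Markov policy*, and call it *deterministic* if it ignores its second argument. Solutions are pathwise Carathéodory solutions, with $|X_t|=\infty$ after a blow-up.

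**Definition 1 (Semi-asymptotic stability [1]).** The origin is semi-asymptotically stable *in probability* in $R$ until $r$ if $\limsup_{t\to\infty}|X_t|\le r$ almost surely for every $x_0\in\mathcal B_R$. It is so *on average* if $\limsup_{t\to\infty}\mathbb E|X_t|\le r$ for every $x_0\in\mathcal B_R$.

**Definition 2 (Noise classes).** Let $p\in\{2,\infty\}$. The noise $(Z,e)$ belongs to $\mathcal N_p(M,d,\varepsilon)$ if $Z=D+\dot W$, where $D$ is measurable, $W$ is locally absolutely continuous, $(D,W,e)$ is independent of $(\varrho_k)$, and for all $t$ and $k$

$$
\|Z_t\|_p\le M,\qquad \|D_t\|_p\le d,\qquad \|W_t\|_p\le\varepsilon,\qquad \|e_k\|_p\le\varepsilon .
$$

The amplitude $M$ will be arbitrary, and only $d$ and $\varepsilon$ will be small. The processes $Z$ and $e$ need not be stationary, Markov, or independent of each other. The noise of [1, Theorem 1] lies in $\mathcal N_\infty(d,d,0)$.

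**Definition 3.** A function $L$ is a *control Lyapunov function* if there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for all $x$,

$$
\alpha_1(|x|)\le L(x)\le\alpha_2(|x|),\qquad \inf_{v\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_vL(x)\le-\alpha_3(|x|).
$$

We write $\alpha:=\alpha_3\circ\alpha_2^{-1}$, so that $\alpha_3(|x|)\ge\alpha(L(x))$. For continuous $L$ and $\lambda>0$, the inf-convolution is

$$
L_\lambda(x):=\min_y\Big(L(y)+\frac{|y-x|^2}{2\lambda^2}\Big).
$$

Fix a minimizer ${}^\lambda x$ for each $x$ and put $\zeta(x):=(x-{}^\lambda x)/\lambda^2$. The policy of [1] with optimization error $\eta\ge0$ is a map $\mu$ satisfying

$$
\langle\zeta(x),f({}^\lambda x,\mu(x))\rangle\le\inf_{u\in\mathbb U}\langle\zeta(x),f({}^\lambda x,u)\rangle+\eta. \tag{2}
$$

**Definition 4 (Gibbs policy).** For $S,\tau>0$ let $\Xi:=\tau\mathbb Z^n\cap\mathcal B_S$. For $\xi\in\Xi$ and $x\in\mathbb R^n$ put

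$$
q_\xi(x):=L_\lambda(\xi)+\langle\zeta(\xi),x-\xi\rangle+\frac{|x-\xi|^2}{\lambda^2},\qquad
p_\xi(x):=\frac{\mathrm e^{-q_\xi(x)/\tau}}{\sum_{\xi'\in\Xi}\mathrm e^{-q_{\xi'}(x)/\tau}} .
$$

The policy $\Pi_\tau$ draws $\xi_k\in\Xi$ with probabilities $p_\xi(x_k+e_k)$ and applies $u_k=\mu(\xi_k)$. The policy $\Pi_0$ applies $u_k=\mu(x_k+e_k)$.

Thus $\Pi_\tau$ evaluates the policy of [1] at a random grid point. The optimizations defining $L_\lambda$ and $\mu$ are needed only on the finite set $\Xi$.

## III. Main theorem

Under $\Pi_\tau$ with $\tau>0$, the function $L_\lambda$ need not decrease from one sample to the next. Instead, we prove a decay inequality over whole time intervals, with a random defect of order $\tau\log(1/\delta)$ that does not grow with the length of the interval. In this inequality the temperature $\tau$ takes the place of $\delta$ in the noise tolerance.

**Theorem 1.** *Suppose that system (1) satisfies the following.*

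> **(A1)** On every ball, $f$ and $\sigma$ are bounded and Lipschitz in $x$, uniformly in $u$.
>
> **(A2)** $L$ is a locally Lipschitz control Lyapunov function.
>
> **(A3)** The policy is $\Pi_\tau$, built from a Borel map $\mu$ satisfying (2).

*Let $M>0$, $0<r<R$ and $S>\alpha_1^{-1}(\alpha_2(R))$. Let $\ell$ be a Lipschitz constant of $L$ on $\mathcal B_{S+2}$, let $\bar\sigma$ bound $|\sigma|$ on $\mathcal B_S\times\mathbb U$, and let $d\ge0$ satisfy*

$$
\ell\bar\sigma d<\alpha(\alpha_1(r)). \tag{3}
$$

*Then there is $T>0$ such that, for all sufficiently small $\lambda$ and $\eta$, there is $c>0$ for which the following hold whenever $\delta\le c$ and $x_0\in\mathcal B_R$.*

> **(C1)** If $\tau=0$ and the noise is in $\mathcal N_\infty(M,d,c\delta)$, then almost surely $|X_t|\le S$ for all $t\ge0$ and $|X_t|\le r$ for all $t\ge T$.
>
> **(C2)** If $\sqrt\delta\le\tau\le c/\log(1/\delta)$ and the noise is in $\mathcal N_\infty(M,d,c\tau)$, then with probability at least $1-\mathrm e^{-c/\tau}$ the two bounds of (C1) hold up to time $\mathrm e^{c/\tau}$.

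*Suppose in addition that the system is dissipative at infinity:*

> **(A4)** There are $a_1,a_2>0$ such that $\langle x,f(x,u)\rangle+a_2|\sigma(x,u)^\top x|^2\le a_1-a_2|x|^2$ for all $x,u$.

*Then for any $M,r>0$ there are $S,d>0$ such that, for all sufficiently small $\lambda$ and $\eta$, there is $c>0$ for which the following hold whenever $\delta\le c$ and $x_0\in\mathbb R^n$.*

> **(C3)** If $\sqrt\delta\le\tau\le c/\log(1/\delta)$ and the noise is in $\mathcal N_2(M,d,c\tau)$, then
> $$\limsup_{t\to\infty}\mathbb E|X_t|\le r.$$
> The same holds if $\tau=0$ and the noise is in $\mathcal N_2(M,d,c\delta)$.
>
> **(C4)** If $\sqrt\delta\le\tau\le c$, the noise is in $\mathcal N_2(M,d,c\tau)$, and $\|Z_t\|_\infty\le M$ for all $t$, then
> $$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|X_s|\,\mathrm ds\le r .$$

The table in the introduction follows by taking $\tau=c/\log(1/\delta)$ in (C2) and (C3), and $\tau=c$ in (C4).

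**Corollary 1.** *In the setting of (C1), take the envelopes $\breve\alpha_1$ on $[0,S]$ and $\breve\alpha$ on $[0,\alpha_2(S)]$. Fix $\bar r\in(0,r)$ and $\bar d\ge0$ with $\ell\bar\sigma\bar d<\breve\alpha(\breve\alpha_1(\bar r))$. If $\lambda,\eta$ and then $c$ are small enough, and $\mathbb E|D_t|\le\bar d$ for all $t$, then the origin is semi-asymptotically stable on average in $R$ until $\bar r$.*

**Remark 1.** With $W=0$ and $e=0$, claim (C1) and Corollary 1 give the two stability conclusions of [1, Theorem 1] for small $\lambda,\eta,\delta$. The noise gain in (3) has no factor $1/\lambda$, unlike the one in [1]. On the other hand, [1] gives formulas for the radii at given parameter values, while we do not compute $c$. Lipschitz continuity of $\sigma$ is not listed in [1], but some such condition is needed for the uniqueness of solutions asserted there.

**Corollary 2.** *Assume (A1)–(A4) and fix $M,r$ and the parameters of (C3) and (C4). Let $e=0$ and $Z_t=Z^0_{t/\theta}$, where $Z^0$ is measurable, independent of $(\varrho_k)$, and satisfies*

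$$
\sup_t\|Z^0_t\|_2\le M,\qquad \lim_{H\to\infty}\,\sup_s\Big\|\frac1H\int_s^{s+H}Z^0_t\,\mathrm dt\Big\|_2=0. \tag{4}
$$

*Then there is $c'>0$ such that, for all small $\delta$, the conclusion of (C3) holds with $\tau=c/\log(1/\delta)$ whenever $0<\theta\le c'/\log(1/\delta)$. If $|Z^0|\le M$, the conclusion of (C4) holds with $\tau=c$ whenever $0<\theta\le c'$.*

By the mean ergodic theorem, every centred, square-integrable, stationary ergodic process satisfies (4) for some $M$. This includes the Ornstein–Uhlenbeck process, which is unbounded. The piecewise constant truncated Gaussian noise of [1] also satisfies (4), whatever its amplitude.

**Remark 2.** Assumption (A4) serves only to bound the state a priori, and Lemma 7 gives a finite-time estimate for unbounded noise without it. It cannot simply be dropped from (C3). For $\dot X=-X+X^2Z$ with $x_0=1$, let $Z\equiv2$ on an event of small probability and $Z\equiv0$ otherwise. The second moment of $Z$ is small, yet the solution blows up on that event.

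**Remark 3.** The proof for $\tau>0$ conditions on the noise path, so it relies on the independence required in Definition 2. The noise may be chosen with full knowledge of the policy and of $x_0$, but it may not react to the controller's draws.

## IV. Lower bounds

Identify $\mathbb R^2$ with $\mathbb C$, let $\mathbb U=[-1,1]$, and consider

$$
\dot X=UX^2-\psi(|X|)X+Z^{(1)}+\mathrm iZ^{(2)}+Z^{(3)}\chi(X), \tag{5}
$$

where $\psi(s)=\max(s-2,0)^3$, $\chi(x)=\mathrm ix^2\operatorname{Im}(x)/|x|^2$ and $\chi(0)=0$. In $\mathcal B_2$, the noise-free system is Artstein's circles [16].

**Theorem 2.** *System (5) satisfies (A1), (A2) and (A4). For each $d\in(0,1/4]$ there are $C_d,\delta_d>0$ such that the following hold for $\delta\le\delta_d$.*

1. *For every deterministic Markov policy there are $x_0\in\mathcal B_1$ and a noise in $\mathcal N_\infty(7,d,3\delta)$, with $e=0$, such that $|X_t|\ge1/2$ for all $t$.*
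2. *For every Markov policy there is a noise in $\mathcal N_\infty(d,d,C_d/\log(1/\delta))$ such that, from $x_0=0$, $\limsup_{t\to\infty}\mathbb E|X_t|\ge1$.*
3. *For every Markov policy there is a noise in $\mathcal N_\infty(d,d,C_d\delta)$ such that, from $x_0=0$, $\limsup_{t\to\infty}|X_t|\ge1$ with positive probability.*

Part 1 shows that the tolerances in (C2)–(C4) require randomization, even with exact measurements. Parts 2 and 3 show that the orders of the tolerances in (C3) and (C1) are optimal for the classes of Definition 2. The noises in these two parts include measurement errors, and we do not claim the same optimality for the subclass with $e=0$.

## V. Case study

The policy of [1] can fail under ordinary random noise too. Let $\mathbb U=[-1,1]$, $e=0$ and

$$
\dot X^{(1)}=-X^{(1)}+U+Z,\qquad \dot X^{(2)}=-X^{(2)}+UZ .
$$

Assumptions (A1), (A2) and (A4) hold with $L(x)=|x|^2$, $a_1=1$ and $a_2=1/4$. Condition (2) holds with $\eta=0$ for $\mu(x)=-\operatorname{sign}x^{(1)}$. Let $Z$ take independent equiprobable values $\pm1/2$ on consecutive intervals of length $\theta$, where $18\delta\le\theta\le1$.

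Start at the origin and apply $\Pi_0$. Induction over the samples gives $|X^{(1)}_t|\le3\delta/2$. On each noise interval the first equation then yields $|\int(U+Z)\,\mathrm dt|\le9\delta/2$, and hence

$$
\int UZ\,\mathrm dt\le\frac{9\delta}4-\frac\theta4\le-\frac\theta8 .
$$

Since $X^{(2)}$ is bounded, the second equation shows that the long-run time average of $|X_t|$ is at least $1/8$ on every path, however small $\theta$ is. By Corollary 2, the Gibbs policy achieves $\limsup\mathbb E|X_t|\le r$ for any prescribed $r>0$, provided that $\delta$ is small and $\theta\le c'/\log(1/\delta)$.

## VI. Conclusion

Stabilization by a non-smooth control Lyapunov function does not require noise of small amplitude. For systems dissipative at infinity, and noise independent of the controller's draws, randomization raises the tolerance for stability in mean from order $\delta$ to order $1/\log(1/\delta)$. No memoryless policy does better in general.

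## Appendix

### A. Preliminaries

Throughout Appendices A–D, assume (A1)–(A3) and fix $S$. Let $K$ be a common bound and Lipschitz constant of $f$ and $\sigma$ on $\mathcal B_{S+2}$. Fix $\kappa\in(0,1]$ and put $\gamma:=\ell\bar\sigma+\kappa$. Assume $\delta\le1$, and either $\tau=0$ or $\sqrt\delta\le\tau\le1$.

Constants $C$ may depend on the system, on $L$ and its comparison functions, and on $S,\kappa,\lambda$. They do not depend on $\delta$, $\tau$, time indices or the noise.

#### 1) Inf-convolution bounds

The first lemma is standard (cf. [1]–[3]).

**Lemma 1.** *For all $x,x'$,*

$$
L_\lambda(x')\le L_\lambda(x)+\langle\zeta(x),x'-x\rangle+\frac{|x'-x|^2}{2\lambda^2}. \tag{6}
$$

*If $\lambda,\eta$ are small enough, then for $x,\xi\in\mathcal B_{S+1}$ we have $|\zeta(\xi)|\le\ell$, $0\le L(\xi)-L_\lambda(\xi)\le\kappa/2$, and*

$$
\langle\zeta(\xi),f(x,\mu(\xi))\rangle\le-\alpha_3(|x|)+\tfrac34\kappa+C|x-\xi|. \tag{7}
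$$

*Proof.* Using ${}^\lambda x$ as a competitor in $L_\lambda(x')$ gives (6).

Let $y={}^\lambda\xi$. Since $|y-\xi|^2\le2\lambda^2L(\xi)$, we have $y\in\mathcal B_{S+2}$ for small $\lambda$. Minimality of $y$ gives

$$
L(y+v)\ge L(y)+\langle\zeta(\xi),v\rangle-\frac{|v|^2}{2\lambda^2}\qquad\text{for all }v,
$$

so $\langle\zeta(\xi),v\rangle\le\mathcal D_vL(y)$. Taking $v=\xi-y$ yields $|\zeta(\xi)|\le\ell$. Thus $|y-\xi|\le\ell\lambda^2$ and $0\le L(\xi)-L_\lambda(\xi)\le\ell^2\lambda^2$.

A linear function has the same infimum on a set and on its closed convex hull. Therefore (A2) and (2) give

$$
\langle\zeta(\xi),f(\xi,\mu(\xi))\rangle\le-\alpha_3(|y|)+\eta+K\ell^2\lambda^2\le-\alpha_3(|\xi|)+\kappa/2
$$

for small $\lambda,\eta$. Uniform continuity gives $\alpha_3(|x|)-\alpha_3(|\xi|)\le\kappa/4+C|x-\xi|$ on $\mathcal B_{S+1}$. Together with (A1), this proves (7). ∎

From now on, $\lambda$ and $\eta$ are as in Lemma 1.

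#### 2) Gibbs weights

For $\tau>0$ define

$$
V(x):=-\tau\log\sum_\xi\mathrm e^{-q_\xi(x)/\tau},
$$

$$
h(x):=\sum_\xi p_\xi(x)\langle\nabla q_\xi(x),f(x,\mu(\xi))\rangle,\qquad
g(x):=\sum_\xi p_\xi(x)\,\sigma(x,\mu(\xi))^\top\nabla q_\xi(x).
$$

**Lemma 2.** *There is $\tau_0\in(0,1]$ such that the following hold for $0<\tau\le\tau_0$.*

- *(a) On $\mathbb R^n$, the map $G_\xi:=\tau\nabla\log p_\xi=\nabla V-\nabla q_\xi$ is bounded by $C$ and is $C/\tau$-Lipschitz. Also, $\sum_\xi|\nabla p_\xi|\le C/\tau$.*
- *(b) The oscillation of $L-V$ on $\mathcal B_S$ is at most $\kappa$.*
- *(c) On $\mathcal B_S$, we have $h(x)\le-\alpha_3(|x|)+\kappa$ and $|g|\le\gamma$, and $g$ is $C/\tau$-Lipschitz.*

*Proof.* We have $\nabla q_\xi(x)=\zeta(\xi)+2(x-\xi)/\lambda^2$. The differences $\nabla q_{\xi'}-\nabla q_\xi$ are therefore constant in $x$ and bounded by $C$. The identities

$$
G_\xi=\sum_{\xi'}p_{\xi'}(\nabla q_{\xi'}-\nabla q_\xi),\qquad \nabla p_\xi=p_\xi G_\xi/\tau
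$$

give (a) and the Lipschitz bound for $g$.

By (6),

$$
q_\xi(x)\ge L_\lambda(x)+\frac{|x-\xi|^2}{2\lambda^2}. \tag{8}
$$

Let $x\in\mathcal B_S$. Rounding its coordinates towards zero gives $\xi\in\Xi$ with $|x-\xi|\le\sqrt n\,\tau$. For this $\xi$, (6) gives $q_\xi(x)\le L_\lambda(x)+C\tau$. Hence

$$
L_\lambda(x)-\tau\log\#\Xi\le V(x)\le L_\lambda(x)+C\tau .
$$

As $\#\Xi\le(1+2S/\tau)^n$, (b) follows for small $\tau$.

Next, $\sum p_\xi q_\xi=V-\tau\sum p_\xi\log p_\xi\le V+\tau\log\#\Xi$. By (8),

$$
\sum_\xi p_\xi(x)|x-\xi|^2\le2\lambda^2\big(C\tau+\tau\log\#\Xi\big).
$$

So $\sum p_\xi(x)|x-\xi|\to0$ uniformly on $\mathcal B_S$ as $\tau\to0$. The bounds on $h$ and $|g|$ now follow from (7), from $|\zeta|\le\ell$ and from the formula for $\nabla q_\xi$. ∎

### B. Decay

Assume $\tau\le\tau_0$ and put $\omega:=\max(\delta,\tau)$. With all integrals taken over $[t_k,t_{k+1}]$, define

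$$
s_k:=\int(1+|Z_t|)\,\mathrm dt,\qquad z_k:=\int Z_t\,\mathrm dt,\qquad d_k:=\int|D_t|\,\mathrm dt,
$$

$$
\varepsilon_k:=|e_k|+|W_{t_k}|+|W_{t_{k+1}}|,\qquad b_k:=\frac{\omega s_k^2}{\delta}+\frac{\varepsilon_ks_k}{\omega}.
$$

These quantities depend only on the noise. We have $s_k\ge\delta$ and $s_k^2\le b_k$. If $\tau>0$, then also $\tau s_k\le b_k$ and $s_k^2/\tau\le b_k$, the latter because $\delta\le\tau^2$.

If the noise is in $\mathcal N_p(M,d,c\omega)$ and $\omega\le c$, the Minkowski and Hölder inequalities give

$$
\|s_k\|_p\le(1+M)\delta,\qquad \|d_k\|_p\le d\delta,\qquad \|b_k\|_{p/2}\le4(1+M)^2c\,\delta. \tag{9}
$$

Let $\Delta_k:=x_{k+1}-x_k$. As long as the state stays in $\mathcal B_S$ during step $k$,

$$
|X_t-x_k|\le Ks_k,\qquad |\Delta_k-\delta f(x_k,u_k)-\sigma(x_k,u_k)z_k|\le K^2s_k^2. \tag{10}
$$

#### 1) Backward counting

Let $\tau>0$. Fix the noise path, indices $j<N$ and a state $x_j\in\mathcal B_S$. A word $w=(\xi_j,\dots,\xi_{N-1})$ determines a trajectory through $u_k=\mu(\xi_k)$. Call $w$ *admissible* if this trajectory stays in $\mathcal B_S$ on $[t_j,t_N]$. For admissible $w$ put

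$$
P(w):=\prod_{k=j}^{N-1}p_{\xi_k}(x_k+e_k),\qquad Q(w):=\prod_{k=j}^{N-1}p_{\xi_k}(x_{k+1}+e_k),\qquad \Sigma:=\sum_{k=j}^{N-1}s_k .
$$

Here $P(w)$ is the probability of drawing $w$, while $Q(w)$ evaluates each weight at the end of its step.

**Lemma 3.** $\displaystyle\sum_{w\text{ admissible}}Q(w)\le C\delta^{-2n}\mathrm e^{C\Sigma}$.

*Proof.* Partition $\mathcal B_S$ into at most $C\delta^{-2n}\mathrm e^{nK\Sigma}$ cells of diameter at most $\delta^2\mathrm e^{-K\Sigma}$. Fix a cell, and consider only admissible words whose endpoint $x_N$ lies in it.

If two such words share the suffix $(\xi_{k+1},\dots,\xi_{N-1})$, their trajectories solve the same equation on $[t_{k+1},t_N]$. Its right-hand side is $K(1+|Z_t|)$-Lipschitz on $\mathcal B_S$. Grönwall's inequality, applied backwards in time, shows that their states at $t_{k+1}$ differ by at most $\delta^2$.

For each suffix that occurs, including the empty one, choose one of these states and call it $y_k(\xi_{k+1},\dots,\xi_{N-1})$. For all other suffixes set $y_k=0$. By Lemma 2(a) and $\delta^2/\tau\le s_k$,

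$$
Q(w)\le\mathrm e^{C\Sigma}\prod_{k=j}^{N-1}p_{\xi_k}\big(y_k(\xi_{k+1},\dots,\xi_{N-1})+e_k\big).
$$

Sum the product over all words, first over $\xi_j$, then over $\xi_{j+1}$, and so on. At each stage the letter being summed appears in only one remaining factor, as its subscript, and that factor sums to $1$. Each cell thus contributes at most $\mathrm e^{C\Sigma}$. ∎

#### 2) Dissipation inequality

For $j<N$ and a constant $C_*$, define the defect

$$
\Theta_{j,N}:=L(x_N)-L(x_j)-\kappa-\gamma\big(|W_{t_j}|+|W_{t_N}|\big)+\sum_{k=j}^{N-1}\big(\delta\alpha_3(|x_k|)-\delta\kappa-\gamma d_k-C_*b_k\big)
$$

if the state stays in $\mathcal B_S$ on $[t_j,t_N]$. Otherwise set $\Theta_{j,N}:=-\infty$.

**Lemma 4.** *There is $C_*$, independent of $\delta,\tau,j,N$ and the noise, such that $\Theta_{j,N}\le0$ if $\tau=0$, and*

$$
\mathbb E\exp\big(\Theta_{j,N}/(2\tau)\big)\le C\delta^{-n}\qquad\text{if }\tau>0. \tag{11}
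$$

*Proof. Case $\tau=0$.* Here $b_k\ge s_k^2+\varepsilon_k$. We claim that every step spent in $\mathcal B_S$ satisfies

$$
L_\lambda(x_{k+1})-L_\lambda(x_k)\le\delta\big(\kappa-\alpha_3(|x_k|)\big)+\gamma d_k+Cb_k. \tag{12}
$$

If $|e_k|>1$, then $s_k\le b_k$, and (12) follows from (6) and (10). Otherwise $\xi:=x_k+e_k\in\mathcal B_{S+1}$. Apply (6) from $x_k$ to $\xi$ and from $\xi$ to $x_{k+1}$ to get

$$
L_\lambda(x_{k+1})-L_\lambda(x_k)\le\langle\zeta(\xi),\Delta_k\rangle+C(|e_k|+s_k^2).
$$

Now (12) follows from (7), (10) and $|z_k|\le d_k+\varepsilon_k$. Summing (12) and using $0\le L-L_\lambda\le\kappa/2$ gives $\Theta_{j,N}\le0$.

*Case $\tau>0$.* Condition on the whole noise path and on the draws before step $j$. By independence, the later draws keep their law. We may assume $x_j\in\mathcal B_S$. All sums below run over $j\le k<N$.

For an admissible word,

$$
\Lambda:=\tau\log\frac{Q(w)}{P(w)}=\sum_k\int_0^1\big\langle G_{\xi_k}(x_k+e_k+s\Delta_k),\Delta_k\big\rangle\,\mathrm ds .
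$$

By Lemma 2(a), deleting $e_k$ changes the $k$-th term by at most $C|e_k|s_k/\tau\le Cb_k$. After the deletion, that term is the increment of $V-q_{\xi_k}$ from $x_k$ to $x_{k+1}$. By (10), the increment of $q_{\xi_k}$ is at most $Y_k+Cs_k^2$, where

$$
Y_k:=\big\langle\nabla q_{\xi_k}(x_k),\,\delta f(x_k,u_k)+\sigma(x_k,u_k)z_k\big\rangle .
$$

Consequently,

$$
V(x_N)-V(x_j)\le\Lambda+\sum Y_k+C\sum b_k. \tag{13}
$$

For a general word, define $Y_k$ by the same formula if the state has stayed in $\mathcal B_S$ on $[t_j,t_k]$, and as $0$ otherwise. Then $|Y_k|\le Cs_k$. Let $\bar Y_k$ be the conditional mean of $Y_k$ given the earlier draws, and put $\Gamma:=\sum(Y_k-\bar Y_k)$. On admissible words, Lemma 2(a) gives

$$
\bar Y_k\le\delta h(x_k)+\langle g(x_k),z_k\rangle+Cb_k .
$$

The part of $z_k$ due to $D$ contributes at most $\gamma d_k$. For the part due to $W$, summation by parts and Lemma 2(c) give

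$$
\begin{aligned}
\sum\langle g(x_k),W_{t_{k+1}}-W_{t_k}\rangle
&=\langle g(x_N),W_{t_N}\rangle-\langle g(x_j),W_{t_j}\rangle-\sum\langle g(x_{k+1})-g(x_k),W_{t_{k+1}}\rangle\\
&\le\gamma\big(|W_{t_j}|+|W_{t_N}|\big)+C\sum b_k .
\end{aligned}
$$

Insert these bounds into (13) and use Lemma 2(b) and (c). Recall that $\tau s_k\le b_k$ and $s_k^2/\tau\le b_k$. For any given $C'$, a sufficiently large $C_*$ therefore yields, on admissible words,

$$
\Theta_{j,N}\le\big(\Lambda-C'\tau\Sigma\big)+\Big(\Gamma-\frac{C'}\tau\sum s_k^2\Big). \tag{14}
$$

For large $C'$, Lemma 3 gives

$$
\mathbb E\big[\mathbb 1_{\text{admissible}}\,\mathrm e^{(\Lambda-C'\tau\Sigma)/\tau}\big]=\mathrm e^{-C'\Sigma}\sum_wQ(w)\le C\delta^{-2n}.
$$

Hoeffding's lemma [17] states that $|Y|\le a$ implies $\mathbb E\,\mathrm e^{s(Y-\mathbb EY)}\le\mathrm e^{s^2a^2/2}$. Applied conditionally at each step, it gives

$$
\mathbb E\exp\Big(\frac\Gamma\tau-\frac{C'}{\tau^2}\sum s_k^2\Big)\le1
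$$

for large $C'$. Now (14) and the Cauchy–Schwarz inequality prove (11) conditionally, and hence unconditionally. ∎

#### 3) Attraction

**Lemma 5.** *Let $a$ be non-negative and non-decreasing, let $0\le\nu<a(v)$, and let $\delta\nu\le\beta$. Suppose that*

$$
y_N-y_j\le\beta+\delta\sum_{k=j}^{N-1}\big(\nu-a(y_k)\big)\qquad\text{for }J\le j<N .
$$

*Then $y_N\le\max\{v,\ y_J-(t_N-t_J)(a(v)-\nu)\}+2\beta$.*

*Proof.* The cases $N=J$ and $y_N\le v$ are trivial. If all of $y_J,\dots,y_N$ exceed $v$, take $j=J$. Otherwise take the last $j$ with $y_j\le v$. Then only the term $k=j$ can be positive, and it contributes at most $\delta\nu\le\beta$. ∎

Given $0<r<R$, $S>\alpha_1^{-1}(\alpha_2(R))$ and $0<\nu<\alpha(\alpha_1(r))$, choose $v<\alpha_1(r)$ with $\alpha(v)>\nu$. Define $T$ and choose $\beta>0$ so that

$$
T:=1+\frac{\alpha_2(R)}{\alpha(v)-\nu},\qquad \alpha_1^{-1}(v+2\beta)+\beta\le r,\qquad \alpha_1^{-1}(\alpha_2(R)+2\beta)+\beta<S. \tag{15}
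$$

**Lemma 6.** *Let $\delta\nu\le\beta$, $|x_J|\le R$, and $Ks_k\le\beta$ for $J\le k\le J'$. Suppose that*

$$
L(x_N)-L(x_j)\le\beta+\delta\sum_{k=j}^{N-1}\big(\nu-\alpha_3(|x_k|)\big) \tag{16}
$$

*whenever $J\le j<N\le J'$ and the state stays in $\mathcal B_S$ on $[t_j,t_N]$. Then $|X_t|\le S$ on $[t_J,t_{J'+1}]$ and $|X_t|\le r$ on $[t_J+T,t_{J'+1}]$.*

*Proof.* Suppose the state has stayed in $\mathcal B_S$ on $[t_J,t_N]$, where $N\le J'$. Lemma 5 with $y_k=L(x_k)$ and $a=\alpha$ gives $L(x_N)\le\alpha_2(R)+2\beta$. Hence $|x_N|<S-\beta$, and by (10) the state cannot reach the boundary of $\mathcal B_S$ in step $N$. The first claim follows by induction.

If $t_N\ge t_J+T-1$, Lemma 5 gives $L(x_N)\le v+2\beta$. Then (10) and (15) give $|X_t|\le r$ throughout step $N$. ∎

### C. Unbounded noise

**Lemma 7.** *Let $M,\rho>0$, $0<r<R$ and $S>\alpha_1^{-1}(\alpha_2(R))$. Take $\nu=\alpha(\alpha_1(r))/2$, take $T,\beta$ from (15), and let $\kappa\le\min(1,\nu,\beta/3)$. Suppose that $\gamma d(T+2)\le\kappa\rho/4$. If $c$ is small enough, $\delta\le c$, and $\tau$ and the noise are as in (C3), then*

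$$
\mathbb P\big[\,|x_J|\le R,\ |X_t|>r\,\big]\le\rho\qquad\text{for all }t\ge T,\quad J:=\lfloor(t-T)/\delta\rfloor .
$$

*Assumption (A4) is not needed here.*

*Proof.* Let $J':=\lfloor t/\delta\rfloor$. The range $J\le k\le J'$ has at most $(T+2)/\delta$ elements. With sums and maxima over this range, put

$$
F:=\sum(\gamma d_k+C_*b_k)+2\gamma\max|W_{t_k}|+K\max s_k .
$$

We have $\max s_k^2\le\sum b_k$. Also $|W_{t_{k+1}}|^2-|W_{t_k}|^2\le\varepsilon_k(s_k+d_k)$ and $\|\varepsilon_k\|_2\le3c$, so

$$
\mathbb E\max|W_{t_k}|^2\le c^2+3c(1+M+d)(T+2).
$$

Together with (9), these bounds give $\mathbb EF\le\gamma d(T+2)+O(\sqrt c)$, uniformly in $t,\delta,\tau$. By Markov's inequality, $\mathbb P[F>\kappa]\le\rho/2$ for small $c$.

If $\tau=0$, no defect is positive. If $\tau>0$, then (11) and $\tau\le c/\log(1/\delta)$ show that some $\Theta_{j,N}$ with $J\le j<N\le J'$ exceeds $\kappa$ with probability at most

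$$
C(T+2)^2\,\delta^{\kappa/(2c)-n-2}.
$$

This is at most $\rho/2$ for small $c$.

Outside these two exceptional events, we have $Ks_k\le\beta$, and (16) holds because $3\kappa\le\beta$ and $\kappa\le\nu$. Lemma 6 completes the proof. ∎

### D. Proof of Theorem 1 and its corollaries

We always take $c\le\min(\tau_0,1/\mathrm e,\beta/\nu)$. In particular $\omega\le c$ in all four claims.

**(C1) and (C2).** By (3), choose $\nu$ with $\ell\bar\sigma d<\nu<\alpha(\alpha_1(r))$, and take $T,\beta$ from (15). Choose $\kappa$ with $3\kappa\le\beta$ and $2\kappa+\gamma d\le\nu$. Then take $\lambda,\eta$ as in Lemma 1. By (9), for small $c$ we have almost surely, for all $k$,

$$
2\gamma|W_{t_k}|\le\kappa,\qquad C_*b_k\le\kappa\delta,\qquad Ks_k\le\beta. \tag{17}
$$

Thus $\Theta_{j,N}\le\kappa$ implies (16) whenever the state stays in $\mathcal B_S$ on $[t_j,t_N]$. For $\tau=0$ all defects are non-positive, and Lemma 6 gives (C1).

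For $\tau>0$ take $J=0$ and $J'=\lfloor\mathrm e^{c/\tau}/\delta\rfloor$. By (11) and $1/\delta\le\mathrm e^{c/\tau}$, some defect in this range exceeds $\kappa$ with probability at most

$$
C(J')^2\delta^{-n}\mathrm e^{-\kappa/(2\tau)}\le C\exp\frac{(n+4)c-\kappa/2}{\tau}.
$$

Since $\tau\le c$, this is at most $\mathrm e^{-c/\tau}$ for small $c$. Lemma 6 gives (C2).

**(C3).** By (A4) and Young's inequality,

$$
\frac{\mathrm d}{\mathrm dt}|X_t|^2\le2a_1-2a_2|X_t|^2+\frac{|Z_t|^2}{2a_2}. \tag{18}
$$

Hence solutions are global, and for large $t$

$$
\mathbb E|X_t|^2\le A^2:=1+\frac{a_1}{a_2}+\frac{M^2}{4a_2^2}.
$$

Put $\rho:=r^2/(8A^2)$. Choose $R>\max(r,A,A/\sqrt\rho)$ and $S>\alpha_1^{-1}(\alpha_2(R))$. Choose $\kappa$ and $d$ as in Lemma 7, with $r/2$ in place of $r$. None of these choices depends on $\lambda$ or $\eta$.

For large $t$, Lemma 7 and Chebyshev's inequality give $\mathbb P[|X_t|>r/2]\le2\rho$. Therefore

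$$
\mathbb E|X_t|\le r/2+A\sqrt{2\rho}=r .
$$

**(C4).** Keep the same $S$. Since $|Z|\le M$ and $S>A$, (18) gives a deterministic index $j$ after which the state almost surely stays in $\mathcal B_S$. By (11) and Jensen's inequality,

$$
\mathbb E\,\Theta_{j,N}\le2\tau\log(C\delta^{-n})\qquad\text{for all }N>j .
$$

Divide by $N\delta$, let $N\to\infty$ and use (9):

$$
\limsup_{N\to\infty}\frac1N\sum_{k=j}^{N-1}\mathbb E\,\alpha_3(|x_k|)\le\kappa+\gamma d+4(1+M)^2C_*c .
$$

We may choose $\kappa$, then $d$, and finally $c$ in the proof of (C3) so small that the right-hand side is at most $r\alpha_3(r/2)/(4S)$ and $K(1+M)c\le r/4$. During step $k\ge j$,

$$
|X_t|\le\frac r2+\frac{S\,\alpha_3(|x_k|)}{\alpha_3(r/2)}+K(1+M)\delta .
$$

Averaging proves (C4). ∎

**Corollary 1.** Choose $\bar\nu,\bar v,\bar\beta>0$ with $\ell\bar\sigma\bar d<\bar\nu<\breve\alpha(\bar v)$ and $\bar v+2\bar\beta<\breve\alpha_1(\bar r)$. In the proof of (C1), require also $2\kappa\le\bar\beta$, $2\kappa+\gamma\bar d\le\bar\nu$ and $c\bar\nu\le\bar\beta$.

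The state stays in $\mathcal B_S$. Take expectations in $\Theta_{j,N}\le0$, and use (17) and Jensen's inequality. This shows that $y_k=\mathbb EL(x_k)$ satisfies Lemma 5 with $\breve\alpha,\bar\nu,\bar v,\bar\beta$. For large $k$,

$$
\breve\alpha_1(\mathbb E|x_k|)\le y_k\le\bar v+2\bar\beta<\breve\alpha_1(\bar r).
$$

So $\mathbb E|x_k|$ is below $\bar r$ by a fixed margin. The motion between samples is at most $K(1+M)c$, which fits in this margin for small $c$. ∎

**Corollary 2.** Choose $H$ so that the second supremum in (4) is at most $d$. Let $D$ be the average of $Z$ on each block $[iH\theta,(i+1)H\theta)$, and put $W_t:=\int_0^t(Z_s-D_s)\,\mathrm ds$. Then $W$ vanishes at the ends of the blocks, so the noise is in $\mathcal N_2(M,d,(M+d)H\theta)$. Take $c':=c^2/((M+d)H)$. ∎

### E. Proof of Theorem 2

In this subsection, constants depend only on $d$. We write $F_t(x,u)$ for the right-hand side of (5) and $f$ for its noise-free part. The ball $\mathcal B_4$ is invariant whenever $|Z|\le1$, since the radial velocity on its boundary is at most $16+1+4-32<0$.

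#### 1) The assumptions

The map $\chi$ is positively homogeneous of degree one and smooth away from $0$. It is therefore Lipschitz, and (A1) holds. Assumption (A4) follows from

$$
\langle x,f\rangle\le|x|^3-\psi(|x|)|x|^2,\qquad |\sigma^\top x|^2\le|x|^2+|x|^4 .
$$

For (A2) we use the customary Lyapunov function for Artstein's circles. Write $x=a+\mathrm ib$, $N:=\sqrt{4a^2+3b^2}$ and $L:=N-|a|$. This function is Lipschitz, and $\frac{\sqrt3}2|x|\le L\le2|x|$.

Let $x\ne0$ and $a\ge0$. The function $N-a$ majorizes $L$ and equals it at $x$. Its derivative along the field $x^2$ is

$$
\frac{a(4a^2+2b^2)}N-a^2+b^2\ge\tfrac23aN-a^2+b^2\ge\tfrac13|x|^2 .
$$

Its derivative along $-\psi(|x|)x$ is non-positive by homogeneity. Hence $\mathcal D_{f(x,-1)}L(x)\le-|x|^2/3$. The case $a\le0$ is symmetric, with $u=1$, and the case $x=0$ is trivial.

#### 2) Deterministic policies

Let $\mu$ be the policy. We first use measurement errors only, with $Z=0$.

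If $\mu(1)\ge0$, start at $1$. Report the point $1$ whenever $x_k\le1$, and report the true state otherwise. The state stays real. It does not decrease in steps of the first kind, and its speed in $[0,1]$ is at most $1$. Hence $X_t\ge1-\delta$ and $|e_k|\le\delta$. The case $\mu(-1)\le0$ is symmetric.

Otherwise $\mu(1)<0<\mu(-1)$. Then there are points $y,y'$ on the unit circle with $|y-y'|\le\delta$ and $\mu(y)<0\le\mu(y')$. Start at $y$ and put $I(t):=\int_0^tU_s\,\mathrm ds$. Report $y$ if $I(t_k)\ge0$, and $y'$ otherwise. Then $|I|\le\delta$ and $X_t=y/(1-yI(t))$. It follows that $|X_t-y|\le2\delta$ and $|e_k|\le3\delta$.

In every case $e_0=0$, $|e_k|\le3\delta$ and $|X_t|\ge1-2\delta$. To turn the errors into system noise, let $W$ interpolate the values $e_k$ linearly, and put

$$
X':=X+W,\qquad D:=f(X,U)-f(X',U).
$$

Then $X'$ solves (5) under $\mu$ with exact measurements, with $Z^{(1)}+\mathrm iZ^{(2)}=D+\dot W$ and $Z^{(3)}=0$. Moreover $|\dot W|\le6$, $|D|\le C\delta$ and $|X'_t|\ge1-5\delta$. This proves part 1.

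#### 3) An escaping reference trajectory

The next lemma is a continuity argument in the spirit of Buridan's principle [18]. It uses the identity

$$
\frac{\mathrm d}{\mathrm dt}\operatorname{Im}\frac1X=\big(\psi(|X|)+Z^{(3)}\big)\operatorname{Im}\frac1X, \tag{19}
$$

which holds for every control when $Z^{(1)}=Z^{(2)}=0$ and $X\ne0$.

For $\varphi\in[0,\pi]$, let $Z^\varphi$ equal $(d\cos\varphi,d\sin\varphi,0)$ on $[0,1)$ and $(0,0,-d)$ afterwards. Put $T_d:=1+d^{-1}\log(4/d)$.

**Lemma 8.** *For every Lipschitz $\bar u:\mathbb C\to[-1,1]$ there are $\varphi\in(0,\pi)$ and $t^*\in(1,T_d]$ such that the solution $\bar x$ of (5) with $\bar x(0)=0$, $U=\bar u(\bar x)$ and $Z=Z^\varphi$ satisfies $|\bar x(t^*)|\ge2$.*

*Proof.* On $[0,1]$, the bound $|\dot{\bar x}|\le d+|\bar x|^2$ gives $|\bar x(t)|\le2dt$. Hence $|\bar x(1)-d\mathrm e^{\mathrm i\varphi}|\le4d^2/3\le d/3$. After time $1$ the origin is an equilibrium, so it is never reached.

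For $\varphi=0$ the point $\bar x(T_d)$ is real and positive, and for $\varphi=\pi$ it is real and negative. By continuity, $\operatorname{Re}\bar x(T_d)=0$ for some $\varphi\in(0,\pi)$.

Suppose that $|\bar x|<2$ on $[1,T_d]$ for this $\varphi$. Then (19) gives $|\operatorname{Im}(1/\bar x(T_d))|\le(2/d)(d/4)=1/2$. Since $\bar x(T_d)$ is purely imaginary, $|\bar x(T_d)|\ge2$, a contradiction. ∎

Now fix a Markov policy. Let $\bar u_\rho(x)$ be its mean action when the measurement is uniform on $x+\mathcal B_\rho$. The function $\bar u_\rho$ is $2/\rho$-Lipschitz. Apply Lemma 8 to $\bar u_\rho$, and let the errors $e_k$ be independent and uniform on $\mathcal B_\varepsilon$. The radii $\rho$ and $\varepsilon$ are specified below.

We build a deterministic $Z$ from a sequence of *attempts*. An attempt starts at a sampling instant $s$ with $\operatorname{Im}X_s\ge0$ and $\mathbb E|X_s|\le\delta/2$, the first at $s=0$. It applies $Z^\varphi(\cdot-s)$ for time $t^*$, and then applies $(0,0,d)$.

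The function $\operatorname{Im}X$ solves a scalar linear equation with bounded coefficient and forcing $Z^{(2)}$, so it is positive from time $s+1$ on. By (19), $X_t\to0$ on every path under the noise $(0,0,d)$. By bounded convergence, some later deterministic sampling instant can start the next attempt. The resulting noise is in $\mathcal N_\infty(d,d,\varepsilon)$. Below, time is counted from the start of an attempt.

#### 4) Failure on average

Take $\rho=\varepsilon\le1$ and write $\bar u=\bar u_\varepsilon$. For $t\le t^*$,

$$
X_t-\bar x(t)=X_0+\int_0^t\big[F_s(X,\bar u(X))-F_s(\bar x,\bar u(\bar x))\big]\mathrm ds+\int_0^t\big(U-\bar u(X)\big)X^2\,\mathrm ds .
$$

The last integral differs by at most $C\delta/\varepsilon$ from

$$
\delta\sum_{k<\lfloor t/\delta\rfloor}\big(u_k-\bar u(x_k)\big)x_k^2 .
$$

This sum is a martingale, and its $L^2$ norm is at most $C\sqrt\delta$. The map $x\mapsto F_s(x,\bar u(x))$ is $C/\varepsilon$-Lipschitz on $\mathcal B_4$, so Grönwall's inequality gives

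$$
\mathbb E|X_{t^*}-\bar x(t^*)|\le C_0\big(\sqrt\delta+\delta/\varepsilon\big)\mathrm e^{C_0/\varepsilon}.
$$

With $\varepsilon=4C_0/\log(1/\delta)$, the exponential equals $\delta^{-1/4}$, and the right-hand side is below $1$ for small $\delta$. Thus $\mathbb E|X_{t^*}|\ge1$ in every attempt. This proves part 2.

#### 5) Failure of almost sure stability

Take $\rho=\delta$ and put

$$
v(t):=\bar u_\delta(\bar x(t)),\qquad v_k:=\frac1\delta\int_{t_k}^{t_{k+1}}v\,\mathrm dt,\qquad I(t):=\int_0^t(U-v)\,\mathrm ds .
$$

Call step $k$ *favourable* if either $I(t_k)\ge0$ and $u_k\le v_k+\delta$, or $I(t_k)<0$ and $u_k\ge v_k-\delta$. Such a step gives $|I(t_{k+1})|\le\max(|I(t_k)|+\delta^2,2\delta)$. Therefore $|I|\le C\delta$ on $[0,t^*]$ for as long as all steps are favourable. We have

$$
X_t-\bar x(t)=X_0+\int_0^t\big[F_s(X,U)-F_s(\bar x,U)\big]\mathrm ds+\int_0^t\bar x^2\,\mathrm dI .
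$$

Integrate the last term by parts, using that $\bar x$ has bounded speed, and apply Grönwall's inequality. If $|X_0|\le\delta$, this gives $|X_t-\bar x(t)|\le C_1\delta$ for as long as all steps are favourable.

The number $v_k$ is the mean action when the measurement has density $\phi_k$, defined as the average over step $k$ of the uniform densities on $\bar x(t)+\mathcal B_\delta$. This density is at most $1/(\pi\delta^2)$ and is supported within $C_2\delta$ of $\bar x(t_k)$. Under $\phi_k$, Markov's inequality applied to $1\pm u$ shows that each of the events $u\le v_k+\delta$ and $u\ge v_k-\delta$ has probability at least $\delta/3$.

The constants $C_1,C_2$ do not depend on $\varepsilon$, so we may set $\varepsilon:=(C_1+C_2)\delta$. Suppose that $|X_0|\le\delta$ and all earlier steps were favourable. Then the conditional density of $x_k+e_k$ is at least $(\delta/\varepsilon)^2\phi_k$, so step $k$ is favourable with conditional probability at least $(\delta/\varepsilon)^2\delta/3$.

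At most $T_d/\delta+1$ steps are needed to reach $t^*$, and $\mathbb P[|X_0|\le\delta]\ge1/2$. For $C_1\delta\le1$, every attempt therefore reaches $|X_{t^*}|\ge1$ with probability at least some $p_0>0$ that does not depend on the attempt. By the reverse Fatou lemma, $\mathbb P[\limsup_{t\to\infty}|X_t|\ge1]\ge p_0$. This proves part 3. ∎
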